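# Conformal Off-Policy Prediction with Optimal Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal off-policy prediction (COPP) builds predictive sets for the outcome of a target policy from $n$ observations logged under another policy. Its coverage guarantee has two error terms: one from the fitted outcome model, and a remainder of order $n^{1/r-1}$ when the weights have $r$ moments. We give a method that needs no outcome model and allows arbitrary action spaces. When the policy ratio $\rho$ is known, its coverage lies between $1-\alpha$ and $1-\alpha+\mathbb E(\rho-n+1)_+$ for every $n\ge2$. With $r$ moments of $\rho$, this remainder has order $n^{1-r}$. We prove that it is minimax optimal, including the leading constant, among valid methods that converge to the oracle set. We also show that exact coverage is impossible for informative sets when $\rho$ is unbounded in the action. Finally, we find the true worst-case remainder of COPP itself, which has order $n^{1/(2r-2)-1}$ for $r\ge 2$.

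## 1 Introduction

A predictive set for the outcome of an untried policy tells a decision maker what may happen in a given context. Taufiq et al. [1] introduced COPP to construct such sets from logged bandit data, allowing stochastic policies and continuous actions. Their main guarantee places the coverage between $1-\alpha-\Delta_w$ and $1-\alpha+\Delta_w+O(n^{1/r-1})$. The term $\Delta_w$ is the error in a density ratio that depends on the outcome distribution, so it remains even when both policies are known.

Later work removed the outcome model for finitely many actions [2] and for bounded policy ratios [3]. Neither case includes a shifted Gaussian policy, the continuous-action example of [1]. In this paper we determine how accurately coverage can be controlled without these restrictions.

Our contributions are as follows.

(i) We propose *balanced COPP* (B-COPP). With known policies it never under-covers, and it reduces the remainder from $n^{1/r-1}$ to $n^{1-r}$. Its sets still approach the oracle set at the usual rate of importance weighting.

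(ii) We prove a matching lower bound, with the same leading constant.

(iii) For the original algorithm, under the original assumptions, we improve the remainder for every $r>2$ and show that the new exponent is sharp.

For known policies and $r\ge2$, the guarantees compare as follows.

| Method | Outcome-model error | Remainder | At $r=4$ |
|---|---|---|---|
| COPP, as analysed in [1] | $\Delta_w$ | $n^{1/r-1}$ | $n^{-3/4}$ |
| COPP, Proposition 2 (sharp) | $\Delta_w$ | $n^{1/(2r-2)-1}$ | $n^{-5/6}$ |
| B-COPP, Proposition 1 (optimal) | none | $n^{1-r}$ | $n^{-3}$ |

### 1.1 Problem Setup

The calibration data $(X_i,A_i,Y_i)_{i=1}^n$ are i.i.d., with $X\sim P_X$, $A\mid X\sim\pi^b(\cdot\mid X)$ and $Y\mid X,A\sim P(\cdot\mid X,A)$. We call $P$ the outcome law. An independent test point is generated in the same way, with a known target policy $\pi^*$ in place of $\pi^b$. Only its context is observed.

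We assume $\pi^*(\cdot\mid x)\ll\pi^b(\cdot\mid x)$ and write $\rho(x,a)$ for the density ratio. For functions of a single observation, $\mathbb E$ and $\|\cdot\|_r$ refer to the behaviour policy, and $\mathbb E^*,\mathbb P^*$ to the target policy. Thus $\mathbb E^*f=\mathbb E[\rho f]$.

The score $s(x,y)\in\mathbb R$ and any estimated weights are fitted on separate data and treated as fixed. We put $\beta=1-\alpha$, and assume $0<\alpha\le1/2$ except in Proposition 2. The marginal coverage of a set-valued map $\hat C$ is
$$\mathrm{cov}(\hat C)=\mathbb P\big(Y^{test}\in\hat C(X^{test})\big),$$
where the probability includes the calibration data and any randomisation. We want $\mathrm{cov}(\hat C)\ge\beta$ for every outcome law, with as little excess as possible.

## 2 Background

### 2.1 Conformal Off-Policy Prediction

The density ratio of $(X,Y)$ under the two policies is $w(x,y)=\mathbb E[\rho\mid X=x,Y=y]$. Given an estimate $\hat w$, COPP includes $y$ in its set when $s(x,y)$ is at most the $\beta$-quantile of the distribution proportional to
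$$\sum_{i=1}^n\hat w(X_i,Y_i)\,\delta_{s(X_i,Y_i)}+\hat w(x,y)\,\delta_\infty .$$
Normalise $\mathbb E\hat w=1$ and put $\Delta_w=\frac12\mathbb E|\hat w-w|$. If the scores have no ties and $\|\hat w\|_r\le M$ for some $r\ge2$, then [1, Proposition 2] gives
$$\beta-\Delta_w\le\mathrm{cov}(\hat C^{\rm COPP})\le\beta+\Delta_w+c\,n^{1/r-1}.\tag{1}$$

### 2.2 The hidden test weight

Weighting by $\rho$ instead of $w$ would avoid the outcome model. However, weighted conformal prediction [4] needs the weight of the test point, and here that weight depends on an unobserved action. Its supremum over actions may be infinite.

Rejection sampling does not need the test weight. With the ratio clipped at $B$, it misses target mass $\mathbb E(\rho-B)_+$ and keeps about $n/B$ observations. Taking $B$ of order $n$ therefore leaves only a bounded number of observations. Our method has the coverage error of this extreme choice while using essentially the whole sample.

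## 3 Balanced Conformal Off-Policy Prediction (B-COPP)

We break ties by setting $V=(s(X,Y),U)$, ordered lexicographically, where each calibration and test point has its own independent uniform variable $U$. For a threshold $t$, let $C_t(x)=\{y:(s(x,y),U^{test})\le t\}$, with $C_{-\infty}=\emptyset$ and $C_{+\infty}=\mathcal Y$.

### 3.1 The balanced quantile

We first handle bounded weights. Take distinct scores $v_1,\dots,v_m$ with weights $w_1,\dots,w_m\in[0,B]$. The scores divide the score space into $m+1$ *gaps*. We remove the points one at a time from the two ends, and a running balance decides which end to use.

Start from $d_1=\beta$ and write $\sigma_k=\mathbf 1\{d_k\ge\alpha\}$. For $k=1,\dots,m$:

- If $\sigma_k=1$, remove the lowest remaining point and let $I_k$ be the gap immediately below it.
- If $\sigma_k=0$, remove the highest remaining point and let $I_k$ be the gap immediately above it.
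- Let $u_k$ be the removed weight divided by $B$, and set $d_{k+1}=d_k-u_k(\sigma_k-\beta)$.

Let $I_{m+1}$ be the gap that is left. Define
$$g(v)=(1-R_k)\sigma_k+R_kd_k\quad\text{for }v\in I_k,\qquad R_k=\prod_{j=k}^m(1-u_j),\quad R_{m+1}=1.\tag{2}$$
Draw one further uniform variable $U'$ and *accept* the gaps on which $g\ge U'$. The **balanced quantile** $T$ is the upper endpoint of the highest accepted gap. It is $+\infty$ if that is the top gap, and $-\infty$ if no gap is accepted.

Lemma 1 in the appendix shows that $T$ is close to the ordinary weighted quantile. It also shows that $T$ satisfies an exact weighted coverage identity, although it never uses the test weight. Computing $T$ takes one sort and linear additional time.

### 3.2 Large ratios

Let $\hat\rho\ge0$ be the ratio $\rho$ or any estimate of it. Put $m=n-1$ and choose a cutoff $0<B\le m$. We divide each pair $(x,a)$ into a light, a heavy and an excess share:
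$$\theta_L=\mathbf 1\{\hat\rho\le B\},\qquad\theta_H=\mathbf 1\{\hat\rho>B\}\min(1,m/\hat\rho),\qquad\theta_E=1-\theta_L-\theta_H .$$
Then $\hat\rho\,\theta_H\le m$ and $\hat\rho\,\theta_E=(\hat\rho-m)_+$. Define
$$h(x)=\int\big[(1-2\alpha)\theta_H+\beta\theta_E\big](x,a)\,\pi^*(\mathrm da\mid x),\qquad\lambda(x)=\frac{\alpha}{\alpha+h(x)}.\tag{3}$$

> **Algorithm 1: B-COPP**
>
> **Inputs:** calibration data, level $\alpha$, score $s$, target policy $\pi^*$, ratio $\hat\rho$, cutoff $B$, test context $x$.
>
> Give observation $i$ the weight $W_i=(\lambda\hat\rho\,\theta_L)(X_i,A_i)$. Independently *flag* it with probability $(\lambda\hat\rho\,\theta_H)(X_i,A_i)/m$.
>
> **(a)** If none of the first $m$ observations is flagged, let $T$ be their balanced quantile. Return $C_T(x)$ with probability $\lambda(x)$, and $\mathcal Y$ otherwise.
>
> **(b)** If exactly one of all $n$ observations is flagged, and its index is $j\le m$, let $T$ be the balanced quantile of the other $m$. Return $\emptyset$ if $V_j\le T$, and $\mathcal Y$ otherwise.
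>
> **(c)** In all other cases, return $\mathcal Y$ with probability $\beta$, and $\emptyset$ otherwise.

**Remark.** The threshold in (a) ignores heavy actions, so their outcomes are covered with some unknown probability. A flagged observation is a sample from those actions, and branch (b) covers with the complementary probability. The unknown quantity cancels between the two branches, and $\lambda$ removes the known offset that remains. If $\hat\rho\le B$ everywhere, the algorithm always returns $C_T(x)$.

## 4 Theoretical Guarantees

All proofs are in Appendix A. Throughout, $c_r=(r-1)^{r-1}/r^r$.

### 4.1 Marginal Coverage

Our main result needs no boundedness, moment or continuity assumption.

**Proposition 1 (Coverage of B-COPP).** *Let $n\ge2$, $0<B\le n-1$ and $\Delta_\rho=\mathbb E|\hat\rho-\rho|$. For every outcome law and every score, the output $\hat C$ of Algorithm 1 satisfies*
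$$\beta-\Delta_\rho\le\mathrm{cov}(\hat C)\le\beta+\Delta_\rho+\mathbb E(\hat\rho-n+1)_+ .$$
*In particular, if $\hat\rho=\rho$, then*
$$1-\alpha\le\mathrm{cov}(\hat C)\le1-\alpha+\mathbb E(\rho-n+1)_+ .\tag{4}$$
*The remainder in (4) is zero if $\rho\le n-1$. It is at most $c_rM^r(n-1)^{1-r}$ if $\|\rho\|_r\le M$ for some $r>1$.*

One may ask whether COPP already attains this rate and (1) is merely loose. The bound (1) is indeed loose for $r>2$, but COPP falls well short of $n^{1-r}$.

**Proposition 2 (Sharp remainder for COPP).** *Let $\alpha\in(0,1)$, $r>1$, $M>1$ and*
$$\gamma_r=1-\frac1{\max(r,\,2r-2)} .$$
*There are constants $c,C>0$, depending only on $\alpha,r,M$, such that:*

1. *If $\mathbb E\hat w=1$, $\|\hat w\|_r\le M$ and the scores have no ties almost surely, then for all $n$,*
$$\beta-\Delta_w\le\mathrm{cov}(\hat C^{\rm COPP})\le\beta+\Delta_w+Cn^{-\gamma_r}.$$
2. *For every large $n$, some two-action bandit satisfying these assumptions, with $\hat w=w=\rho$ almost surely, has $\mathrm{cov}(\hat C^{\rm COPP})\ge\beta+cn^{-\gamma_r}$.*

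In general $\|w\|_r\le\|\rho\|_r$. Since $w=\rho$ in part 2, the worst-case remainder of COPP with exact weights has order $n^{-\gamma_r}$ over the class $\|\rho\|_r\le M$ as well.

### 4.2 Coverage Conditional on the Calibration Data

Accurate marginal coverage alone is not enough, since a coin flip between $\mathcal Y$ and $\emptyset$ achieves it. We therefore compare B-COPP with an oracle. Let $F(t)=\mathbb P^*(V\le t)$. Because ties are broken at random, there is a threshold $t^\circ$ with $F(t^\circ)=\beta$. The disagreement with the oracle set is
$$\mathrm{dis}(\hat C)=\mathbb P\big(Y^{test}\in\hat C(X^{test})\,\triangle\,C_{t^\circ}(X^{test})\big).$$
Let $\widehat{\mathrm{cov}}$ be the coverage conditional on the calibration data, their tie-breakers, the flags and $U'$.

**Proposition 3 (Closeness to the oracle).** *Let $\hat\rho=\rho$ and $\tau=\mathbb P^*(\rho>B)$. With probability at least $1-\tau/\alpha$, Algorithm 1 returns the set $C_T(X^{test})$ of branch (a). Moreover,*
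$$\mathbb E|\widehat{\mathrm{cov}}-\beta|\le\mathrm{dis}(\hat C)\le4\sqrt{\frac{\mathbb E[\rho^2\mathbf 1\{\rho\le B\}]}{m}}+\frac{3B}{m}+\frac{2\tau}{\alpha}.\tag{5}$$
*For a fixed bandit and score with $\mathbb E\rho^2<\infty$, if $B=o(\sqrt n)$ and $\tau=o(n^{-1/2})$, then*
$$\sqrt n\,(\widehat{\mathrm{cov}}-\beta)\ \Rightarrow\ \mathcal N\Big(0,\ \mathbb E\big[\rho^2(\mathbf 1\{V\le t^\circ\}-\beta)^2\big]\Big).\tag{6}$$

Suppose $\|\rho\|_r\le M$ and take $B=m^{1/r}$. Then $\tau\le M^rm^{1/r-1}$, and (5) is $O(n^{-\min(1/2,\,1-1/r)})$ uniformly over the class. For $r>2$ this choice also gives (6). The limit in (6) is the one that weighted conformal prediction would have if it could see the test action [5, Theorem 4.1 and Proposition 4.3].

### 4.3 Optimality

A *rule* is any measurable, possibly randomised, way of producing $\hat C$ from $n$ logged observations. It may depend on $P_X$, $\pi^b$ and $\pi^*$, but not on the outcome law. Any observations used for training count towards $n$. The *spread* of a rule is
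$$\mathrm{spread}(\hat C)=\sup_P\mathrm{cov}(\hat C)-\inf_P\mathrm{cov}(\hat C).$$
If a rule never under-covers, its worst-case excess coverage is at least its spread.

Fix an outcome law $P_0$ and two conditional distributions $Q_1(\cdot\mid x)$, $Q_2(\cdot\mid x)$ on $\mathcal Y$. With data generated under $P_0$, put
$$\kappa(x)=\mathbb E\big[Q_1(\hat C(x)\mid x)-Q_2(\hat C(x)\mid x)\big].$$
This measures how well the rule separates two groups of outcomes. It is near $1$ when $Q_1$ is usually included and $Q_2$ is usually excluded.

**Proposition 4 (Lower bound).** *For every rule, every $n$, and all $P_0,Q_1,Q_2$,*
$$\mathrm{spread}(\hat C)\ge\mathbb E\big(\kappa(X)\rho-(1+\eta_n)n\big)_+,\qquad\eta_n=\mathbb P^*(\rho>n).\tag{7}$$
*In particular, suppose that $\rho(x,\cdot)$ is essentially unbounded for almost every $x$, and that the rule has coverage exactly $\beta$ under every outcome law. Then, under every outcome law and for all $y_1,y_2\in\mathcal Y$,*
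$$\mathbb P(y_1\in\hat C(x))=\mathbb P(y_2\in\hat C(x))\quad\text{for almost every }x .$$

The bounds (4) and (7) have the same form, and together they determine the minimax remainder. Fix $r>1$ and $M>1$. Consider families of rules indexed by $n$ and by the designs $(P_X,\pi^b,\pi^*,s)$ with $\|\rho\|_r\le M$. Call a family *valid* if it always has $\mathrm{cov}\ge\beta$. Call it *consistent* if $\mathrm{dis}\to0$ uniformly over designs and outcome laws. Let $\mathcal R_n$ be the supremum of $\mathrm{cov}-\beta$ over designs and outcome laws.

**Proposition 5 (Minimax remainder).** *Every valid and consistent family satisfies*
$$\mathcal R_n\ge(1+o(1))\,c_r(M^r-1)\,n^{1-r}.$$
*B-COPP with $\hat\rho=\rho$ and $B=m^{1/r}$ is valid and consistent, and it attains this bound.*

## 5 Related Work

**Weighted conformal prediction:** The weighted method is due to Tibshirani et al. [4]. The bound (1) adapts a result of Lei and Candès [6], and we reuse their total variation step in Proposition 2. The improved exponent comes from an anti-concentration argument. When the test weight is available, the usual randomisation at the boundary score [7] removes the remainder in (1), but it leaves $\Delta_w$. Recent work on unbounded weights includes the clipping method of Wang and Goel [8] and the limit theory of Pournaderi [5] for coverage conditional on the calibration data. Doubly robust calibration [9] reduces the effect of estimated weights, with a slack of order $n^{-1/2}$ in its coverage bound.

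**Off-policy prediction without an outcome model:** The closest works are those of Zhang et al. [2] and Wan et al. [3]. Both obtain finite-sample validity for a known behaviour policy. The first subsamples the data and assumes finitely many actions. The second uses rejection sampling and assumes a bounded ratio. Bhattacharyya and Barber [10] treat finitely many groups without observing the test group, and bound the coverage loss through the group sizes. Our results cover arbitrary ratios and identify the smallest possible remainder.

**Related techniques:** The update of $d_k$ resembles that of adaptive conformal inference [11], although it runs along the sorted scores. Flagging is a form of rejection sampling, and truncated tails of the likelihood ratio also govern approximate rejection sampling [12]. The proof of Proposition 4 changes the outcome law on a set that the sample is unlikely to visit, as in the impossibility results for conditional coverage [13, 14].

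## 6 Example

The continuous-action experiment of [1] uses $\pi^b=\mathcal N(x/4,1)$ and $\pi^*=\mathcal N(x/4+\epsilon,1)$. For $\epsilon>0$ the ratio is log-normal and unbounded at every context, so Proposition 4 rules out informative sets with exact coverage. Writing $\bar\Phi$ for the standard normal tail, the remainder in (4) is
$$\bar\Phi\Big(\frac{\log m}{\epsilon}-\frac\epsilon2\Big)-m\,\bar\Phi\Big(\frac{\log m}{\epsilon}+\frac\epsilon2\Big).$$
At their calibration size $n=5000$, this is below $10^{-15}$ for $\epsilon=1$, about $0.0002$ for $\epsilon=2$, and about $0.0075$ for $\epsilon=2.5$. These values bound the excess marginal coverage under every outcome law.

## 7 Conclusion and Limitations

With known policies, the optimal coverage error is governed by the part of the policy ratio that exceeds the sample size. B-COPP attains this error without modelling the outcome.

The method has several limitations. It is randomised, and it can return $\emptyset$ or $\mathcal Y$. Proposition 3 controls the effect of such outputs, but its bound is weak when overlap is poor. With an estimated behaviour policy, the error $\Delta_\rho$ enters at first order and need not be smaller than $\Delta_w$. We do not claim that the variance in (6) is minimal, and we give no guarantee conditional on the test context.

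## A Proofs

### A.1 Proof of Proposition 1

We begin with the properties of the balanced quantile.

**Lemma 1.** *Fix distinct scores, and weights in $[0,B]$.*

1. *The function $g$ in (2) is nonincreasing and takes values in $[0,1]$. Hence $\mathbb P(v\le T)=g(v)$ for $v$ in any gap.*
2. *Given $m+1$ points, let $g^{-i}$ be computed without point $i$. Then $\sum_{i=1}^{m+1}w_i\big(g^{-i}(v_i)-\beta\big)=0$.*
3. *Let $G(t)=\sum_{i=1}^mw_i(\mathbf 1\{v_i\le t\}-\beta)$. Then $\mathbb E|G(T)|\le3B$, where the expectation is over $U'$.*

*Proof.* By scaling, take $B=1$. Put $D_k=\beta-d_{k+1}=\sum_{j\le k}u_j(\sigma_j-\beta)$, with $D_0=0$.

*Part 1.* We can write $d_{k+1}=(1-u_k)d_k+u_ke_k$, where $e_k=d_k+\beta-\sigma_k$. If $d_k\in[0,1]$, the definition of $\sigma_k$ gives $e_k\in[0,1]$. By induction every $d_k$ lies in $[0,1]$, and so does $g$. Also,
$$d_{k+1}\ge(1-u_k)d_k,\qquad1-d_{k+1}\ge(1-u_k)(1-d_k).$$
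Since $R_k=(1-u_k)R_{k+1}$, both $R_kd_k$ and $R_k(1-d_k)$ are nondecreasing in $k$.

On $I_k$ we have $g=1-R_k(1-d_k)$ if $\sigma_k=1$, and $g=R_kd_k$ if $\sigma_k=0$. Both formulas hold for $k=m+1$. From bottom to top, we meet first the gaps with $k\le m$ and $\sigma_k=1$ in increasing order of $k$, then $I_{m+1}$, and then the remaining gaps in decreasing order of $k$. So $g$ is nonincreasing.

*Part 2.* Run the removal procedure on all $m+1$ points, and label the points in order of removal. Let $d_k,\sigma_k,u_k,D_k$ refer to this run, and put $\Pi_k=\prod_{j=k+1}^{m+1}(1-u_j)$.

Now delete point $k$. The first $k-1$ steps do not change, because each removes an extreme point other than point $k$. Hence $d_k$ and $\sigma_k$ do not change.

In the full run, point $k$ is the extreme remaining point on the side chosen by $\sigma_k$. It therefore lies in the gap $I_k$ of the reduced run. This includes $k=m+1$, where it lies in the last gap. The points remaining at step $k$ of the reduced run are $k+1,\dots,m+1$. Their order does not affect the product in (2), so
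$$g^{-k}(v_k)=(1-\Pi_k)\sigma_k+\Pi_kd_k .$$
Using $\Pi_{k-1}=(1-u_k)\Pi_k$, we get
$$\begin{aligned}u_k\big(g^{-k}(v_k)-\beta\big)&=(1-\Pi_k)(D_k-D_{k-1})-u_k\Pi_kD_{k-1}\\&=(1-\Pi_k)D_k-(1-\Pi_{k-1})D_{k-1}.\end{aligned}$$
The sum over $k$ telescopes. It is zero because $\Pi_{m+1}=1$ and $D_0=0$.

*Part 3.* Return to the run on $m$ points. Let $S_k=\sum_{j=k}^mu_j$, so that $R_k\le e^{-S_k}$. On $I_k$ we have $G=D_{k-1}-\beta S_k$ if $\sigma_k=1$, and $G=D_{k-1}+\alpha S_k$ if $\sigma_k=0$. Since $D_{k-1}\in[-\alpha,\beta]$, for $z\ge0$:

- if $G<-\alpha-z$ on $I_k$, then $\sigma_k=1$ and $S_k>z/\beta$, so $g\ge1-e^{-z/\beta}$ there;
- if $G>\beta+z$ on $I_k$, then $\sigma_k=0$ and $S_k>z/\alpha$, so $g\le e^{-z/\alpha}$ there.

If $G(T)<0$, then $T\ne+\infty$, and $G(T)$ is the value of $G$ on the lowest rejected gap. If $G(T)>0$, then $T\ne-\infty$, and $G(T)$ exceeds the value on the highest accepted gap by at most $1$. All gaps use the same $U'$, so
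$$\mathbb P(G(T)<-\alpha-z)\le e^{-z/\beta},\qquad\mathbb P(G(T)>1+\beta+z)\le e^{-z/\alpha}.$$
Integrating gives $\mathbb E|G(T)|\le(\alpha+\beta)+(1+\beta+\alpha)=3$. ∎

We now prove Proposition 1. We may assume $\Delta_\rho<\infty$. Let $p=\mathbb E[\lambda\hat\rho\,\theta_H]/m$ be the probability that an observation is flagged. If $p=1$, only branch (c) occurs and the coverage is $\beta$. So assume $p<1$.

Let $\nu$ be the law of $(V,W)$ given that the observation is not flagged. Let $\bar g(v)$ be the probability that $v$ is at most the balanced quantile of $m$ independent draws from $\nu$. Below, $\bar g$ stands for $\bar g(V)$.

Apply Lemma 1(2) to $m+1$ independent draws from $\nu$. By exchangeability, $\mathbb E_\nu[W(\bar g-\beta)]=0$. A flagged observation has $W=0$, so the conditioning can be dropped:
$$\mathbb E[\lambda\hat\rho\,\theta_L(\bar g-\beta)]=0.\tag{8}$$

We compute the contribution of each branch to $\mathrm{cov}(\hat C)-\beta$.

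*Branch (a)* has probability $(1-p)^m$, and on it the first $m$ observations are i.i.d. from $\nu$. It contributes
$$(1-p)^m\big\{\mathbb E[\lambda\rho(\bar g-\beta)]+\alpha\,\mathbb E[1-\lambda]\big\}.$$
By (3), $\alpha\mathbb E[1-\lambda]=\mathbb E[\lambda h]=\mathbb E[\lambda\rho\{(1-2\alpha)\theta_H+\beta\theta_E\}]$. Since $1-2\alpha-\beta=-\alpha$, the contribution equals $(1-p)^m\,\mathbb E[\rho\psi]$, where
$$\psi=\lambda\big\{\theta_L(\bar g-\beta)+\theta_H(\bar g-\alpha)+\theta_E\,\bar g\big\},\qquad|\psi|\le1 .$$

*Branch (b)* has probability $mp(1-p)^m$. Given this branch and $j$, the other $m$ observations are i.i.d. from $\nu$ and independent of observation $j$. The coverage on this branch is therefore $\mathbb E[1-\bar g\mid\text{flagged}]$. It contributes
$$mp(1-p)^m\,\mathbb E[\alpha-\bar g\mid\text{flagged}]=-(1-p)^m\,\mathbb E[\lambda\hat\rho\,\theta_H(\bar g-\alpha)].$$

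*Branch (c)* contributes zero.

By (8) and $\hat\rho\,\theta_E=(\hat\rho-m)_+$,
$$\mathbb E[\lambda\hat\rho\,\theta_H(\bar g-\alpha)]=\mathbb E[\hat\rho\psi]-\mathbb E[\lambda\bar g\,(\hat\rho-m)_+].$$
Adding the contributions gives the identity
$$\mathrm{cov}(\hat C)-\beta=(1-p)^m\Big\{\mathbb E[(\rho-\hat\rho)\psi]+\mathbb E[\lambda\bar g\,(\hat\rho-m)_+]\Big\}.$$
The first term in braces has absolute value at most $\Delta_\rho$. The second lies between $0$ and $\mathbb E(\hat\rho-m)_+$. This proves the coverage bounds.

Finally, $(z-m)/z^r$ is maximised over $z>0$ at $z=rm/(r-1)$. Hence
$$(z-m)_+\le c_r\,m^{1-r}z^r\,\mathbf 1\{z>m\},\tag{9}$$
which gives the moment bound. ∎

### A.2 Proof of Proposition 2

In this subsection $V=s(X,Y)$, $W=\hat w(X,Y)$ and $\alpha_0=\min(\alpha,\beta)$.

We use Esseen's concentration inequality [15]. There is an absolute constant $C_0$ such that, for i.i.d. variables $\zeta,\zeta',\zeta_1,\dots,\zeta_n$ and any $\ell>0$,
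$$\sup_z\mathbb P\Big(z\le\sum_{i=1}^n\zeta_i\le z+\ell\Big)\le\frac{C_0\,\ell}{\sqrt{n\,\mathbb E[\min(|\zeta-\zeta'|,\ell)^2]}}.\tag{10}$$

**An exact formula for the remainder.** Let $\tilde{\mathbb P}$ draw the test point from the law with density $W$ relative to the behaviour law. This law is at total variation distance $\Delta_w$ from the target law of $(X,Y)$. It therefore suffices to study $e_n$, the coverage under $\tilde{\mathbb P}$ minus $\beta$.

Put $G(v)=\sum_{i\le n}W_i(\mathbf 1\{V_i<v\}-\beta)$. A test point with $W>0$ is covered exactly when $G(V)<\beta W$. Thus
$$e_n=\mathbb E\big[W(\mathbf 1\{G(V)<\beta W\}-\beta)\big],$$
where $(V,W)$ is now an $(n+1)$-st draw from the behaviour law.

Among these $n+1$ points, let $S$ be the total weight and $L_i$ the weight strictly below $V_i$. When point $i$ is treated as the test point, its statistic is $G_i=L_i-\beta(S-W_i)$, and $G_i<\beta W_i$ is equivalent to $L_i<\beta S$.

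If $S>0$, exactly one index satisfies $L_i<\beta S\le L_i+W_i$, or equivalently $-\alpha W_i\le G_i<\beta W_i$. For that index,
$$\sum_jW_j(\mathbf 1\{L_j<\beta S\}-\beta)=L_i+W_i-\beta S=G_i+\alpha W_i .$$
If $S=0$, there is no such index and the sum is zero. By exchangeability,
$$e_n=\mathbb E\big[(G(V)+\alpha W)\,\mathbf 1\{-\alpha W\le G(V)<\beta W\}\big],\tag{11}$$
and the event in (11) has probability at most $1/(n+1)$. On that event, $0\le G(V)+\alpha W\le W$. So for every $B>0$,
$$0\le e_n\le\frac Bn+\tilde{\mathbb P}\big(W>B,\ -\alpha W\le G(V)<\beta W\big).\tag{12}$$

**Upper bound.** If $r\le2$, take $B=Mn^{1/r}$. Then $\tilde{\mathbb P}(W>B)\le M^rB^{1-r}=B/n$, and (12) gives the claim.

If $r>2$, put $K=M^{r/(r-1)}$ and $B=Kn^{1/(2r-2)}$. From $\tilde{\mathbb E}W^{r-1}\le K^{r-1}$ we obtain
$$\tilde{\mathbb P}(W>B)\le n^{-1/2},\qquad\tilde{\mathbb E}[W\mathbf 1\{W>B\}]\le Bn^{-1/2},\qquad\mathbb EW^2=\tilde{\mathbb E}W\le K .$$
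By enlarging $C$, we may assume $n^{-1/2}\le\alpha_0/4$.

Fix a test score $v$ and a test weight $\ell>B$. The summands of $G(v)$ are copies of $\zeta=W(\mathbf 1\{V<v\}-\beta)$. This variable has mean $\mu=\tilde{\mathbb P}(V<v)-\beta$ and variance at most $K$.

If $|\mu|>\alpha_0/2$, Chebyshev's inequality gives
$$\mathbb P(|G(v)|\le\ell)\le\mathbf 1\{\ell>n\alpha_0/4\}+\frac{16K}{n\alpha_0^2}.$$

If $|\mu|\le\alpha_0/2$, then $\tilde{\mathbb P}(V<v,W\le B)\ge\beta/4$ and $\tilde{\mathbb P}(V\ge v,W\le B)\ge\alpha/4$. Hence both $\mathbb E\min(\zeta_+,\ell)$ and $\mathbb E\min(\zeta_-,\ell)$ are at least $\alpha\beta/4$. One of the events $\{\zeta'\le0\}$ and $\{\zeta'\ge0\}$ has probability at least $1/2$, so $\mathbb E\min(|\zeta-\zeta'|,\ell)\ge\alpha\beta/8$. By (10) and Jensen's inequality,
$$\mathbb P(-\alpha\ell\le G(v)<\beta\ell)\le\frac{8C_0\,\ell}{\alpha\beta\sqrt n}.$$

Integrating these two bounds over the test point in (12) yields
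$$e_n\le\frac Bn+\frac{4K}{n\alpha_0}+\frac{16K}{n\alpha_0^2}+\frac{8C_0B}{\alpha\beta n}\le Cn^{-\gamma_r}.$$

**Lower bound.** Take a single context, two actions and $s(x,y)=y$. Under action $1$, let $Y\sim\mathrm U[1,2]$. Under action $0$, let $Y$ follow the mixture $\beta\,\mathrm U[0,1]+\alpha\,\mathrm U[2,3]$. Fix $\epsilon_0\in(0,1]$ with $\epsilon_0^{r-1}\le M^r-1$, and set
$$H=\epsilon_0n^{1-\gamma_r},\qquad\pi^*(1)=q,\qquad\pi^b(1)=q/H,\qquad q=\begin{cases}H/n,&r<2,\\ n^{-1/2},&r\ge2.\end{cases}$$
The outcome reveals the action, so $w=\rho$. This ratio equals $H$ for action $1$ and $u=(1-q)/(1-q/H)$ for action $0$. For large $n$ we have $u\in[1/2,1]$ and $\mathbb Ew^r\le1+qH^{r-1}\le M^r$.

Restrict (11) to a test point with action $1$ and $|G(V)|\le\alpha_0H/2$. This gives
$$e_n\ge\frac{\alpha q}2\,\inf_{v\in[1,2]}\mathbb P\big(|G(v)|\le\alpha_0H/2\big).\tag{13}$$
Let $J$ be the number of calibration points with action $1$. Given $J$ and the outcomes of those points,
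$$G(v)=z+u\big(N-\beta(n-J)\big),\qquad N\sim\mathrm{Bin}(n-J,\beta),$$
where $z$ is a constant with $|z|\le HJ$.

If $r<2$, then $\mathbb P(J=0)\to e^{-1}$ and $H/\sqrt n\to\infty$. By Chebyshev's inequality, the infimum in (13) stays bounded away from zero. So $e_n$ is at least a constant times $q=H/n$.

If $r\ge2$, then $\mathbb E[HJ]=\sqrt n$, so $HJ\le2\sqrt n$ with probability at least $1/2$. On this event $J\le n/2$ for large $n$. The condition in (13) then asks the standardised binomial to lie in an interval of length at least $\alpha_0H/\sqrt n$. Since $H\le\sqrt n$, this interval lies in a bounded set that depends only on $\alpha$. By the Berry–Esseen theorem its probability is at least $(c'H-C')/\sqrt n$, with $c',C'>0$ depending only on $\alpha$. As $H\to\infty$, (13) again shows that $e_n$ is at least a constant times $H/n$.

In both cases $H/n=\epsilon_0n^{-\gamma_r}$. ∎

### A.3 Proof of Proposition 3

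Let $T_0$ be the balanced quantile of the first $m$ observations, defined whether or not any of them is flagged.

The probability of leaving branch (a) is at most $mp\le\mathbb E^*\theta_H\le\tau$. Also $\mathbb E[1-\lambda]\le\mathbb Eh/\alpha\le\beta\tau/\alpha$. Since $\tau+\beta\tau/\alpha=\tau/\alpha$, branch (a) returns $C_{T_0}(X^{test})$ except with probability $\tau/\alpha$. Similarly, $0\le W\le\rho$ and
$$\mathbb E[\rho-W]=\mathbb E^*[1-\lambda\theta_L]\le\tau/\alpha.\tag{14}$$

The first inequality in (5) holds because the oracle set has coverage $\beta$ and does not depend on the calibration data. For the second, note that $C_{T_0}$ and $C_{t^\circ}$ are nested. Hence
$$\mathrm{dis}(\hat C)\le\tau/\alpha+\mathbb E|F(T_0)-\beta| .$$

Put $G(t)=\sum_{i\le m}W_i(\mathbf 1\{V_i\le t\}-\beta)$. By (14), $|F(t)-\beta-\mathbb EG(t)/m|\le\tau/\alpha$ for every fixed $t$. With Lemma 1(3), this gives
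$$\mathbb E|F(T_0)-\beta|\le\frac\tau\alpha+\frac{3B}m+\frac1m\,\mathbb E\sup_t|G(t)-\mathbb EG(t)| .$$
Symmetrisation with independent random signs $\varepsilon_i$ bounds the last expectation by
$$2\,\mathbb E\sup_t\Big|\alpha\sum_{V_i\le t}\varepsilon_iW_i-\beta\sum_{V_i>t}\varepsilon_iW_i\Big|\le4\sqrt{m\,\mathbb EW^2}.$$
Here we conditioned on the data and applied Doob's $L^2$ inequality to the partial sums, once in increasing and once in decreasing order of score. Since $W\le\rho\mathbf 1\{\rho\le B\}$, (5) follows.

For (6), let $f_t=\rho(\mathbf 1\{V\le t\}-\beta)$, so that $\mathbb Ef_t=F(t)-\beta$. Let $\mathbb P_m$ be the empirical mean over the first $m$ observations. By Lemma 1(3) and (14),
$$\mathbb E|\mathbb P_mf_{T_0}|\le3B/m+\tau/\alpha=o(n^{-1/2}).$$
The sets $\{V\le t\}$ are nested. So $\{f_t\}$ is a VC-subgraph class with square-integrable envelope $\rho$, and is therefore Donsker [16].

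We have shown that $F(T_0)\to\beta$ in probability. Since $\mathbb E^*\rho<\infty$, we also have $\mathbb E(f_t-f_{t^\circ})^2\to0$ as $F(t)\to\beta$. Asymptotic equicontinuity now gives
$$\sqrt m\,(F(T_0)-\beta)=-\sqrt m\,\mathbb P_mf_{t^\circ}+o_P(1).$$
Branch (a) has probability tending to one, and on it $|\widehat{\mathrm{cov}}-F(T_0)|\le\mathbb E[1-\lambda]=o(n^{-1/2})$. The central limit theorem gives (6). ∎

### A.4 Proof of Proposition 4

Let $\mathcal S=\{(x,a):\kappa(x)\rho(x,a)>(1+\eta_n)n\}$ and $p=\mathbb E\mathbf 1_{\mathcal S}$. Since $\kappa\le1$, we have $\mathbb P^*(\mathcal S)\le\eta_n$. For $j=1,2$, let the outcome law $P_j(\cdot\mid x,a)$ equal $Q_j(\cdot\mid x)$ on $\mathcal S$ and $P_0(\cdot\mid x,a)$ elsewhere.

Couple the experiments under $P_0,P_1,P_2$ so that they share the logged contexts and actions, the logged outcomes outside $\mathcal S$, and all of the rule's randomness. Let $\hat C_0$ be the output under $P_0$, and define
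$$\Gamma=\int_{\mathcal S}\big[Q_1(\hat C_0(x)\mid x)-Q_2(\hat C_0(x)\mid x)\big]\,\pi^*(\mathrm da\mid x)\,P_X(\mathrm dx).$$
Then $|\Gamma|\le\eta_n$ and $\mathbb E\Gamma=\mathbb E[\kappa\rho\mathbf 1_{\mathcal S}]$.

Let $\Omega$ be the event that no logged pair lies in $\mathcal S$, so that $\mathbb P(\Omega^c)\le np$. Consider the coverage under $P_1$ minus the coverage under $P_2$, conditional on the data and the rule's randomness. On $\Omega$ the three outputs coincide, and this difference equals $\Gamma$. On $\Omega^c$ it is at least $-1\ge\Gamma-(1+\eta_n)$. Taking expectations,
$$\mathrm{spread}(\hat C)\ge\mathbb E[\kappa\rho\mathbf 1_{\mathcal S}]-(1+\eta_n)np=\mathbb E\big(\kappa\rho-(1+\eta_n)n\big)_+ .$$

If the spread is zero, then $\kappa(X)\rho(X,A)\le2n$ almost surely. When $\rho(x,\cdot)$ is essentially unbounded for almost every $x$, this forces $\kappa\le0$ almost everywhere. Apply this with $(Q_1,Q_2)=(\delta_{y_1},\delta_{y_2})$, and again with the two exchanged, to obtain the last claim. ∎

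### A.5 Proof of Proposition 5

**Upper bound.** B-COPP is valid by (4), and it is consistent by (5) with $B=m^{1/r}$. For large $m$, Jensen's inequality gives
$$\mathbb E[\rho^r\mathbf 1\{\rho\le m\}]\ge\big(1-\mathbb P^*(\rho>m)\big)^r\ge(1-M^rm^{1-r})^r .$$
Hence $\mathbb E[\rho^r\mathbf 1\{\rho>m\}]\le M^r-1+o(1)$, uniformly over designs. By (4) and (9),
$$\mathcal R_n\le(1+o(1))\,c_r(M^r-1)\,n^{1-r}.$$

**Lower bound.** Take a single context, two actions and $s(x,y)=y$. For large $n$, set
$$H=\frac{rn}{r-1},\qquad\pi^b(1)=(M^r-1)H^{-r},\qquad\pi^*(1)=H\pi^b(1).$$
Then $\rho(1)=H$ and $\rho(0)\le1$, so $\|\rho\|_r\le M$. Also $\eta_n=\pi^*(1)\to0$.

Let $P_0=\mathrm U[0,1]$ for both actions, and take $Q_1=\mathrm U[0,\beta]$ and $Q_2=\mathrm U[\beta,1]$. Under $P_0$ the oracle set agrees with $[0,\beta]$ up to a null set. Therefore $1-\kappa\le\mathrm{dis}(\hat C)/\alpha$, which tends to zero by consistency. Validity and Proposition 4 give
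$$\mathcal R_n\ge(M^r-1)H^{-r}\big(\kappa H-(1+\eta_n)n\big)=(1+o(1))\,c_r(M^r-1)\,n^{1-r}.\qquad∎$$
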